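\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\dZ}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\NR}{\mathrm{NR}}

\title{Markov games with frequent actions\\ and general signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite zero-sum stochastic games in which a stage lasts $h$, the state jumps at rates controlled by both players, and the discount rate is fixed. Player 2 receives a random signal, whose law may depend on the state and on both actions, and whose precision need not vanish with $h$. Player 1 sees whatever player 2 sees, together with a function of the state. We prove that the value converges as $h\to0$, provided the law of the signal depends on the state, at leading order, only through this function. If player 1 sees the state itself, convergence thus holds for all signals, and the limit is the smallest concave supersolution of a Hamilton-Jacobi inequality built on blocks of stages. The proviso cannot be dropped: we give a two-state game with exogenous transitions, public actions and public signals whose value has no limit.
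\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A15, 91A27

\section{Introduction}

Cardaliaguet, Rainer, Rosenberg and Vieille (2016), henceforth CRRV, study a zero-sum game whose state follows a continuous-time Markov chain observed by player 1 only, and in which the players move every $h$ units of time. For a fixed discount rate, they show that the value converges as $h\to0$, and they identify the limit through a Hamilton-Jacobi equation. Gensbittel (2019) shows that this limit is the value of a game played in continuous time. Convergence is also known when both players observe the state (Neyman (2013)), when neither does (Sorin (2018), Novikov (2025)), and when the uninformed player watches a diffusion driven by the state (Gensbittel (2016)).

In CRRV, the uninformed player sees the actions of his opponent and nothing else. This leaves out a basic source of information in a repeated interaction: the outcome of each stage, such as the realized payoff. General signals of this kind were treated by Aumann and Maschler (1995) when the state is fixed, and by Neyman (2008) and Renault (2012) for patient players and transitions that the uninformed player does not control. With frequent actions they create two time scales. The state changes once in about $1/h$ stages, while a few stages may be enough to detect the change. We ask whether a limit value still exists.

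We assume throughout that all sets are finite, and that player 1 observes the actions and signals of player 2 as well as some function of the state. Our first result is that the limit exists whenever this function determines the leading-order law of the signal. Both players may control the transitions, and player 2 need not observe the actions of player 1.

Our second result identifies the limit when player 1 observes the state. It is the smallest concave function which satisfies a Hamilton-Jacobi inequality. With exogenous transitions, and signals that depend on the current state and actions, we deduce a formula which contains both that of CRRV and the $\mathrm{cav}\,u$ formula of Aumann and Maschler with signals. With controlled transitions, one might expect to obtain the equation of CRRV with player 1 restricted to non-revealing actions. This is false. The limit depends on how accurately the signals date a jump, and the Hamiltonian has to be computed on blocks of stages.

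Our third result is that, without our assumption on the signals, the limit may fail to exist. The example has two states, two actions per player, exogenous transitions and symmetric information. With a fixed state, symmetric information games do have a limit value (Forges (1982)). As in Ziliotto (2016), the oscillations come from beliefs that lie on a geometric grid. Here, however, the discount rate is fixed and the state jumps at most once. The grid is that of the posterior odds in the change detection problem of Shiryaev (1963).

The main difficulty in the positive results is that the set of non-revealing actions changes abruptly between a face of the simplex of beliefs and the points next to it, while the chain keeps pushing the belief off the face. We deal with this through a penalization that depends on $h$. It forces non-revealing play on all the states whose probability is large compared to $h$, however small that probability is, and the other states become negligible over long blocks. The remaining tools are known. Differentiating the recursive formula and mixing with a limit strategy come from the operator approach of Rosenberg and Sorin (2001) and Sorin and Vigeral (2013). Strictly concave penalizations appear in CRRV, and the use of directional derivatives follows Gensbittel (2019).

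Section \ref{sec:model} contains the model and the statements, and Section \ref{sec:ex} contains applications and an example. Section \ref{sec:proof} treats a fully informed player, and Section \ref{sec:partial} a partially informed one. The game without a limit value is in Section \ref{sec:counter}.

\section{Model and main results}\label{sec:model}

\subsection{Model}

We are given finite sets of states $S$, of actions $A$ and $B$, and of signals $D$, a payoff function $g:S\times A\times B\to\dR$, a map $z$ defined on $S$, and a discount rate $r>0$. For each small $h>0$, we are also given a transition kernel $K_h$ from $S\times A\times B$ to $S\times D$ such that
\begin{equation}\label{kernel}
K_h(s',d\mid s,a,b)=\mathbf 1_{s'=s}\,Q(d\mid s,a,b)+hR(s',d\mid s,a,b)+o(h).
\end{equation}
Thus $Q$ is the law of the signal at leading order, and $R$ describes jumps and rare signals.

In the game $G_h(p)$, the state $s_0$ is drawn according to $p\in\Delta(S)$. At stage $k\geq0$, player 1 is told $z(s_k)$, the players simultaneously choose $a_k$ and $b_k$, and $(s_{k+1},d_k)$ is drawn according to $K_h(\cdot\mid s_k,a_k,b_k)$. Both players are then told $(b_k,d_k)$. They have perfect recall and receive no other information. Player 1 maximizes, and player 2 minimizes,
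\[
\E\Big[\sum_{k\geq0}\lambda_h(1-\lambda_h)^kg(s_k,a_k,b_k)\Big],\qquad\mbox{where }\lambda_h=rh+o(h).
\]
By the minmax theorem, this game has a value $v_h(p)$.

The leading example of \eqref{kernel} is
\begin{equation}\label{product}
K_h(s',d\mid s,a,b)=Q(d\mid s,a,b)\,e^{h\Lambda(a,b)}(s,s'),
\end{equation}
where each $\Lambda(a,b)$ is a Markov generator on $S$. The one-sided model of CRRV is the case where $z$ is one-to-one and $d=a$. Payoffs are observed when $d$ contains $g(s,a,b)$.

\subsection{Results}

Our assumption is that player 1 knows the leading-order law of the signal.
\begin{description}
\item[(A)] If $z(s)=z(s')$, then $Q(\cdot\mid s,a,b)=Q(\cdot\mid s',a,b)$ for all $(a,b)$.
\end{description}
No condition is put on $R$ or $g$.

\begin{theorem}\label{th:main}
Under \textbf{(A)}, $v_h$ converges uniformly on $\Delta(S)$ as $h\to0$.
\end{theorem}

Assumption \textbf{(A)} holds for all signals if player 1 observes the state, that is, if $z$ is one-to-one. It also holds when actions are public and both players observe the same function of the state. For the latter model, Novikov (2024) records convergence when this function is constant or one-to-one.

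We now describe the limit when player 1 observes the state. Vectors in $\dR^S$ are rows, and $|\cdot|$ is the $\ell^1$-norm. Each function $w$ on $\Delta(S)$ is extended to $\dR_+^S$ by $w(tp)=tw(p)$ for $t\geq0$. If $w$ is bounded and concave, the extension is concave and superadditive. If moreover $\pi\geq0$ and $\pi+t\xi\geq0$ for small $t>0$, we set
\[
Dw(\pi;\xi):=\lim_{t\downarrow0}\frac{w(\pi+t\xi)-w(\pi)}{t}\in(-\infty,+\infty].
\]
By concavity, $w(\pi+t\xi)\leq w(\pi)+tDw(\pi;\xi)$ for all $t>0$ such that $\pi+t\xi\geq0$.

Consider a block of $m$ stages. Let $\Sigma_m$ be the simplex of mixed strategies of player 1 in this block, and $T_m$ the finite set of pure strategies of player 2. A \emph{record} is a sequence $\eta=(b_k,d_k)_{k<m}$. We write $\eta\in\tau$ if its actions are those prescribed by $\tau\in T_m$.

Let $M_h^\sigma(\eta)$ be the matrix whose $(s,s')$ entry is the probability that the signals are those of $\eta$ and that $s_m=s'$, when $s_0=s$, player 1 uses $\sigma$, and player 2 plays the actions of $\eta$. It is linear in $\sigma$, and by \eqref{kernel},
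\[
M_h^\sigma(\eta)=M_0^\sigma(\eta)+h\dot M^\sigma(\eta)+o(h).
\]
Here $M_0^\sigma(\eta)$ corresponds to the kernel $K_0=\mathbf 1_{s'=s}Q$, under which the state is frozen. It is diagonal, and $\sum_{\eta\in\tau}M_0^\sigma(\eta)=I$. We denote by $\gamma(p,\sigma,\tau)$ the expected sum of the $m$ payoffs under $K_0$.

A strategy $\bar\sigma\in\Sigma_m$ is \emph{non-revealing at $p$} if, for each $\eta$, the entry $M_0^{\bar\sigma}(\eta)(s,s)$ has the same value $\mu(\eta)$ for all $s$ in the support of $p$. A \emph{plan at $p$} is a tuple $(m,\bar\sigma,\sigma,\kappa)$, where $\bar\sigma\in\Sigma_m$ is non-revealing at $p$, $\sigma\in\Sigma_m$ and $\kappa\geq0$. It stands for the strategy $\sigma^h=(1-\kappa h)\bar\sigma+\kappa h\sigma$, which satisfies
\begin{equation}\label{expansion}
pM_h^{\sigma^h}(\eta)=\pi_\eta+h\xi_\eta+o(h),
\end{equation}
with
\[
\pi_\eta:=pM_0^{\bar\sigma}(\eta)=\mu(\eta)p,\qquad
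\xi_\eta:=p\dot M^{\bar\sigma}(\eta)+\kappa\,p\big(M_0^\sigma(\eta)-M_0^{\bar\sigma}(\eta)\big).
\]
The left-hand side of \eqref{expansion} is nonnegative, so $\pi_\eta+t\xi_\eta\geq0$ for small $t$. We may therefore define
\begin{equation}\label{defH}
H(p,w):=\sup_{\mbox{\scriptsize plans at }p}\ \frac1m\min_{\tau\in T_m}\Big\{r\gamma(p,\bar\sigma,\tau)+\sum_{\eta\in\tau}Dw(\pi_\eta;\xi_\eta)\Big\}.
\end{equation}
A supremum or maximum over the empty set is $-\infty$.

\begin{definition}
A \emph{concave supersolution} is a bounded concave function $w$ on $\Delta(S)$ such that $rw(p)\geq H(p,w)$ for all $p\in\Delta(S)$.
\end{definition}

Following Aumann and Maschler, let $\NR(p)$ be the set of $x\in\Delta(A)^S$ such that, for each $b$, the law $\sum_ax_s(a)Q(\cdot\mid s,a,b)$ is the same for all $s$ in the support of $p$. Set
\[
g(p,x,b):=\sum_{s,a}p(s)x_s(a)g(s,a,b),\qquad u(p):=\max_{x\in\NR(p)}\min_{b\in B}g(p,x,b).
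\]
The graph of $\NR$ is closed, so $u$ is upper semicontinuous. Given a generator $\Lambda$, let $\mathcal S(p)$ be the set of adapted c\`adl\`ag processes $(p_t)$ in $\Delta(S)$, on any filtered probability space, with $\E[p_0]=p$ and $\E[p_{t+\delta}\mid\mathcal F_t]=p_te^{\delta\Lambda}$ for all $t,\delta\geq0$.

\begin{theorem}\label{th:char}
Assume that player 1 observes the state.
\begin{itemize}
\item[(i)] There is a smallest concave supersolution $v$, and $v_h\to v$ uniformly.
\item[(ii)] If $K_h$ is given by \eqref{product} and $\Lambda$ does not depend on the actions, then
\[
v(p)=\sup_{(p_t)\in\mathcal S(p)}\E\Big[\int_0^\infty re^{-rt}u(p_t)\,dt\Big].
\]
\end{itemize}
\end{theorem}

For $d=a$, statement (ii) is the formula of CRRV. For $\Lambda=0$, it reads $v=\mathrm{cav}\,u$.

\begin{theorem}\label{th:counter}
There is a game with $|S|=|A|=|B|=2$, with transitions that do not depend on the actions, with $z$ constant and with $d$ containing $a$, such that for some $p$,
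\[
\liminf_{n\to\infty}v_{1/n}(p)=0\qquad\mbox{and}\qquad\limsup_{n\to\infty}v_{1/n}(p)>\frac1{200}.
\]
\end{theorem}

This game can be placed on any two states that $z$ does not separate, the other states being made absorbing. Together with Theorem \ref{th:char}, this gives the following.

\begin{corollary}
Given $S$ and $z$, the limit of $v_h$ exists for every choice of the other data of the model if and only if $z$ is one-to-one.
\end{corollary}

In Sections \ref{sec:ex} to \ref{sec:partial} we assume, without loss of generality, that $|g|\leq1$.

\section{Examples and applications}\label{sec:ex}

In this section we take Theorem \ref{th:char}(i) for granted. We compute $H$ in two cases and deduce Theorem \ref{th:char}(ii). We then show that blocks of length one are not enough in general.

\subsection{Two cases where the Hamiltonian is explicit}

For the kernel \eqref{product}, set $f(p,x,b):=\sum_{s,a}p(s)x_s(a)\Lambda(a,b)(s,\cdot)\in\dR^S$.

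\begin{lemma}\label{lem:H}
Let $K_h$ be given by \eqref{product}, and let $w$ be bounded and concave. If $Dw(p;\cdot)$ is linear, or if $\Lambda$ does not depend on the actions, then
\[
H(p,w)=\max_{x\in\NR(p)}\min_{b\in B}\big\{rg(p,x,b)+Dw(p;f(p,x,b))\big\}.
\]
\end{lemma}

\begin{proof}
Take $m=1$, $\kappa=0$ and $\bar\sigma=x\in\NR(p)$. If $\mu(\eta)=0$ then $\xi_\eta=0$. Otherwise $Dw(\pi_\eta;\xi_\eta)=Dw(p;\xi_\eta)$ by homogeneity. The vectors $\xi_{(b,d)}$, $d\in D$, add up to $f(p,x,b)$, and they equal $\mu(b,d)p\Lambda$ if $\Lambda$ is constant. In both cases the inequality $\geq$ follows.

Now take any plan. One has $Dw(\pi_\eta;\xi_\eta)\leq Dw(p;\xi_\eta)$: this is an equality if $\mu(\eta)>0$, and otherwise the left-hand side is $w(\xi_\eta)$ and we use the superadditivity of $w$. Since $Dw(p;\cdot)$ is superadditive,
\[
\sum_{\eta\in\tau}Dw(\pi_\eta;\xi_\eta)\leq Dw\Big(p;\sum_{\eta\in\tau}\xi_\eta\Big).
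\]
Under $K_0$ and $\bar\sigma$, let $x^k$ be the conditional law of $a_k$ given the state and the first $k$ stages of the record. The probability of each partial record is the same in all states of the support of $p$. Hence the belief of player 2 stays equal to $p$, and $x^k\in\NR(p)$. In particular, there is no plan if $\NR(p)$ is empty. With expectations taken under $K_0$,
\[
\gamma(p,\bar\sigma,\tau)=\sum_{k<m}\E[g(p,x^k,b_k)],\qquad
\sum_{\eta\in\tau}\xi_\eta=\sum_{k<m}\E[f(p,x^k,b_k)],
\]
the second sum being the derivative at $h=0$ of the law of $s_m$. In both cases of the lemma, $Dw(p;\cdot)$ commutes with this sum and expectation. It remains to let $\tau$ choose at each stage an action $b_k$ that minimizes $rg(p,x^k,b)+Dw(p;f(p,x^k,b))$.
\end{proof}

When $d=a$, and at points where $w$ is differentiable, we thus recover the Hamiltonian of CRRV, up to their sign convention.

\subsection{Exogenous transitions}

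\begin{proof}[Proof of Theorem \ref{th:char}(ii)]
By Lemma \ref{lem:H}, a bounded concave $w$ is a supersolution if and only if
\begin{equation}\label{exo}
rw(p)\geq ru(p)+Dw(p;p\Lambda)\qquad\mbox{whenever }u(p)>-\infty.
\end{equation}
Let $U(p)$ be the supremum in (ii). It is concave, since processes can be mixed at time $0$. It is at most $1$, and it is at least $-1$, as one sees by letting $p_t$ be the Dirac mass at the current state of the chain.

Let $u(p)>-\infty$, and let $\delta>0$ be so small that $I+\delta\Lambda$ is a stochastic matrix. Set $p'=p+\delta p\Lambda$. Consider a process that stays at $p$ for an exponential time with mean $\delta$, and then follows an independent element of $\mathcal S(p')$. It belongs to $\mathcal S(p)$, because
\[
e^{-t/\delta}p+\int_0^t\frac{e^{-y/\delta}}{\delta}\,p'e^{(t-y)\Lambda}\,dy=pe^{t\Lambda}.
\]
Therefore $(1+r\delta)U(p)\geq r\delta u(p)+U(p')$. Letting $\delta\to0$ shows that $U$ satisfies \eqref{exo}. Hence $v\leq U$.

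Conversely, let $(p_t)\in\mathcal S(p)$. The function $v$ is concave and $1$-Lipschitz, like each $v_h$, and it satisfies \eqref{exo}. Thus
\[
\E[v(p_{t+\delta})\mid\mathcal F_t]\leq v(p_te^{\delta\Lambda})\leq v(p_t)+r\delta\big(v(p_t)-u(p_t)\big)+O(\delta^2),
\]
with a uniform remainder. Take expectations, multiply by $e^{-rt}/\delta$, integrate over $t\geq0$ and let $\delta\to0$. Since $t\mapsto\E[v(p_t)]$ is bounded and right-continuous, we obtain
\[
\E\Big[\int_0^\infty re^{-rt}u(p_t)\,dt\Big]\leq\E[v(p_0)]\leq v(p).\qedhere
\]
\end{proof}

\subsection{An example where the precision of the signals matters}

In Theorem \ref{th:char}(ii), the signals enter only through the sets $\NR(p)$. This fails when transitions are controlled.

Let $S=\{0,1,2\}$, $A=B=\{1,2\}$ and $r=1$. Player 1 observes the state. From the initial state $0$, the chain jumps to state $a$ with probability $h$, and states $1$ and $2$ are absorbing. The payoff is $1$ if $s\notin\{0,b\}$, and $0$ otherwise. Player 2 observes $a$ and a binary outcome, whose law is $Q_0$ if the current state is $0$, and $Q_1\neq Q_0$ otherwise. The sets $\NR(p)$ do not depend on the choice of $Q_0\neq Q_1$. Let $J$ be the first stage at which the state is not $0$.

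If $Q_0$ and $Q_1$ have disjoint supports, player 2 learns $J$, hence $s_J=a_{J-1}$, at the end of stage $J$. Thus $v(\delta_0)=0$.

Now let $Q_0=(\frac12,\frac12)$ and $Q_1=(\frac23,\frac13)$, and let player 1 alternate between his two actions. Fix a stage $k$ and the outcomes seen before it. For $1\leq j<k$ and $h\leq\frac13$, the conditional probabilities of $J=j$ and of $J=j+1$ have a ratio in $[\frac23,2]$, and these two events lead to different states. Grouping the values of $J$ in consecutive pairs, we see that the expected payoff at stage $k$ is at least $\frac13\prob(J<k)$. Hence
\[
v(\delta_0)\geq\frac13\int_0^\infty e^{-t}(1-e^{-t})\,dt=\frac16.
\]
So $v$ is not determined by $r$, $g$, the transition rates and the sets $\NR(p)$.

Nor can \eqref{defH} be restricted to $m=1$. Indeed, let $w(p)=\min\{p(1),p(2)\}$. Plans exist only if $p=\delta_0$ or $p(0)=0$. In the first case all terms of \eqref{defH} vanish when $m=1$. In the second, $\min_\tau\gamma=w(p)$ and the derivatives add up to at most $0$. Thus $w$ would be a supersolution, although $w(\delta_0)<v(\delta_0)$.

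\section{Proof of Theorem \ref{th:char}(i)}\label{sec:proof}

In this section player 1 observes the state. We show that every accumulation point of $(v_h)$ is a concave supersolution, and next that every concave supersolution lies above every accumulation point.

\subsection{Step 1: regularity and recursive formula}

For small $h$, $K_0+hR$ is a transition kernel. Using it in place of $K_h$ changes the law of the first $k$ stages by $k\cdot o(h)$. Using $rh$ in place of $\lambda_h$ changes the sequence of stage weights by $o(1)$ in $\ell^1$-norm. These substitutions change $v_h$ by $o(1)$ uniformly, and they do not affect $H$. We therefore assume, here and in Section \ref{sec:partial}, that $K_h=K_0+hR$ and $\lambda_h=rh$. We set
\[
\rho:=\max_{s,a,b}\sum_{s',d}|R(s',d\mid s,a,b)|.
\]

Since player 1 knows $s_0$, the function $v_h$ is an infimum of linear functions with coefficients in $[-1,1]$, one for each strategy of player 2. It is thus concave and $1$-Lipschitz on $\dR_+^S$.

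We use the standard recursive formula for games with an informed player (see Mertens, Sorin and Zamir (2015) or Renault (2012)), written for $m$ stages:
\[
v_h(p)=\max_{\sigma\in\Sigma_m}\min_{\tau\in T_m}\Big\{\E\Big[\sum_{k<m}\lambda_h(1-\lambda_h)^kg(s_k,a_k,b_k)\Big]+(1-\lambda_h)^m\sum_{\eta\in\tau}v_h\big(pM_h^\sigma(\eta)\big)\Big\}.
\]
It holds because the belief of player 2 after $\eta$ is proportional to $pM_h^\sigma(\eta)$, whatever his strategy. Player 1 knows this belief and can play optimally from it, while player 2, given the strategy of player 1, can play a best reply after the block. Expanding in $h$ yields
\begin{equation}\label{DP}
(1+mrh)v_h(p)=\max_{\sigma\in\Sigma_m}\min_{\tau\in T_m}\Big\{rh\,\gamma(p,\sigma,\tau)+\sum_{\eta\in\tau}v_h\big(pM_h^\sigma(\eta)\big)\Big\}+O(h^2).
\end{equation}
For fixed $m$, the remainder is uniform over $p\in\Delta(S)$.

\subsection{Step 2: accumulation points are supersolutions}

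Let $w$ be the uniform limit of $v_h$ along some sequence $h\to0$. It is bounded and concave. Fix $p$, a plan at $p$, and $t>0$ such that $\pi_\eta+t\xi_\eta\geq0$ for all $\eta$. For $h<t$, concavity gives
\[
v_h(\pi_\eta+h\xi_\eta)\geq v_h(\pi_\eta)+\frac ht\big(v_h(\pi_\eta+t\xi_\eta)-v_h(\pi_\eta)\big).
\]
Moreover, $\sum_{\eta\in\tau}v_h(\pi_\eta)=v_h(p)$, since $\pi_\eta=\mu(\eta)p$. We use the strategy $\sigma^h$ in \eqref{DP}. By \eqref{expansion} and the Lipschitz property,
\[
mr\,v_h(p)\geq\min_{\tau\in T_m}\Big\{r\gamma(p,\bar\sigma,\tau)+\sum_{\eta\in\tau}\frac{v_h(\pi_\eta+t\xi_\eta)-v_h(\pi_\eta)}{t}\Big\}-o(1).
\]
Letting $h\to0$ along the sequence, then $t\to0$, and taking the supremum over plans, we get $rw(p)\geq H(p,w)$.

\subsection{Step 3: comparison with a supersolution}

Let $w$ be a concave supersolution. We prove that
\begin{equation}\label{goal}
\limsup_{h\to0}\ \sup_{\Delta(S)}(v_h-w)\leq0.
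\end{equation}
Fix $\delta>0$ and define, for $p\in\Delta(S)$,
\[
\phi_h(p):=\delta\sum_{s\in S}\sqrt{h\,(h+p(s))}.
\]
Each summand is concave. The function $\phi_h$ is $\delta$-Lipschitz on $\Delta(S)$, and it tends to $0$ uniformly. Set
\[
c_h:=\sup_{\Delta(S)}(v_h-w-\phi_h),\qquad W_h:=w+\phi_h+c_h|\cdot|.
\]
On $\dR^S_+$, the function $W_h$ is superadditive, and $W_h\geq v_h\geq-|\cdot|$. We will show that $c:=\limsup_{h\to0}c_h$ satisfies $rc\leq\delta\rho$. Since $c$ is the left-hand side of \eqref{goal} and $\delta$ is arbitrary, this suffices.

\paragraph{Choice of a face.}
Choose $p_h\in\Delta(S)$ with $W_h(p_h)\leq v_h(p_h)+h^2$. Restrict $h$ to a sequence along which $c_h\to c$ and each ratio $p_h(s)/h$ has a limit in $[0,+\infty]$. Let $F$ be the set of states for which this limit is infinite. It is not empty. Let $p'_h$ be obtained from $p_h$ by setting the coordinates outside $F$ to zero. There is a constant $L\geq1$ such that $|p_h-p'_h|\leq Lh$. By superadditivity,
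\[
W_h(p'_h)\leq W_h(p_h)-W_h(p_h-p'_h)\leq v_h(p_h)+h^2+Lh\leq v_h(p'_h)+h^2+2Lh.
\]
Hence the probability $q_h:=p'_h/|p'_h|$ has support $F$ for small $h$, and satisfies
\begin{equation}\label{contact}
W_h(q_h)\leq v_h(q_h)+3Lh,\qquad q_h(s)/h\to+\infty\quad\mbox{for all }s\in F.
\end{equation}

Now fix $m\geq1$, and note that $L$ does not depend on $m$. Let $\sigma_h$ achieve the maximum in \eqref{DP} at $q_h$. For every $\tau\in T_m$,
\begin{equation}\label{opt}
(1+mrh)v_h(q_h)\leq rh\,\gamma(q_h,\sigma_h,\tau)+\sum_{\eta\in\tau}v_h\big(q_hM_h^{\sigma_h}(\eta)\big)+O(h^2).
\end{equation}
Passing to a subsequence, we assume that $q_h$ converges and that $\sigma_h\to\bar\sigma$.

\paragraph{The strategy $\bar\sigma$ is non-revealing at $q_h$.}
Fix $\tau$. By \eqref{contact}, \eqref{opt}, the Lipschitz property of $v_h$ and the inequality $v_h\leq W_h$,
\begin{equation}\label{gap}
W_h(q_h)-\sum_{\eta\in\tau}W_h\big(q_hM_0^{\sigma_h}(\eta)\big)\leq O(h).
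\end{equation}
The vectors $q_hM_0^{\sigma_h}(\eta)$, $\eta\in\tau$, add up to $q_h$. So $c_h|\cdot|$ contributes zero to the left-hand side of \eqref{gap}, while $w$ and each summand of $\phi_h$ contribute a nonnegative amount. Each of these amounts is therefore $O(h)$.

Write $y_h^s(\eta):=M_0^{\sigma_h}(\eta)(s,s)$ and $\mu_h(\eta):=\sum_sq_h(s)y_h^s(\eta)$. For $s\in F$, we have obtained
\[
\sqrt{h(h+q_h(s))}-\sum_{\eta\in\tau}\sqrt{h\mu_h(\eta)\big(h\mu_h(\eta)+q_h(s)y_h^s(\eta)\big)}\leq O(h).
\]
Divide by $\sqrt{hq_h(s)}$ and use $h/q_h(s)\to0$. The limits $y^s$ and $\mu$ of $y_h^s$ and $\mu_h$ satisfy
\[
1\leq\sum_{\eta\in\tau}\sqrt{\mu(\eta)y^s(\eta)}.
\]
Both $\mu$ and $y^s$ are probability vectors on $\{\eta\in\tau\}$, so they coincide there, by the equality case of the Cauchy-Schwarz inequality. Every record is compatible with some $\tau$. Hence $M_0^{\bar\sigma}(\eta)(s,s)=\mu(\eta)$ for all $s\in F$ and all $\eta$, as claimed.

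\paragraph{Use of the supersolution property.}
Consider the plan $(m,\bar\sigma,\sigma_h,1/h)$ at $q_h$, and the associated vectors $\pi_\eta$ and $\xi_\eta$. Set
\[
\zeta_\eta:=\pi_\eta+h\xi_\eta=q_h\big(M_0^{\sigma_h}(\eta)+h\dot M^{\bar\sigma}(\eta)\big).
\]
An entry of $\dot M^{\bar\sigma}(\eta)$ can be negative only if the same entry of $M_0^{\bar\sigma}(\eta)$ is positive. Since $\sigma_h\to\bar\sigma$, it follows that $\zeta_\eta\geq0$ for small $h$. The same convergence gives $|q_hM_h^{\sigma_h}(\eta)-\zeta_\eta|=o(h)$. Thus \eqref{opt} implies, uniformly in $\tau$,
\begin{equation}\label{one}
(1+mrh)v_h(q_h)\leq rh\,\gamma(q_h,\bar\sigma,\tau)+\sum_{\eta\in\tau}W_h(\zeta_\eta)+o(h).
\end{equation}
One has $w(\zeta_\eta)\leq\mu(\eta)w(q_h)+hDw(\pi_\eta;\xi_\eta)$. Since $H(q_h,w)\leq rw(q_h)$, there is a $\tau$, depending on $h$, such that
\begin{equation}\label{two}
rh\,\gamma(q_h,\bar\sigma,\tau)+\sum_{\eta\in\tau}w(\zeta_\eta)\leq(1+mrh)w(q_h).
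\end{equation}
The vector $\sum_{\eta\in\tau}q_h\dot M^{\bar\sigma}(\eta)$ is the first-order term in the law of $s_m$. Its coordinates add up to $0$, and its norm is at most $m\rho$. So $\sum_{\eta\in\tau}\zeta_\eta$ is a probability within distance $m\rho h$ of $q_h$. By superadditivity of $\phi_h$,
\begin{equation}\label{three}
\sum_{\eta\in\tau}\big(\phi_h(\zeta_\eta)+c_h|\zeta_\eta|\big)\leq\phi_h(q_h)+c_h+\delta m\rho h.
\end{equation}
Combining \eqref{one}, \eqref{two} and \eqref{three} gives
\[
(1+mrh)v_h(q_h)\leq W_h(q_h)+mrh\,w(q_h)+\delta m\rho h+o(h).
\]
By \eqref{contact}, this yields
\[
r\,(v_h-w)(q_h)\leq\frac{3L}{m}+\delta\rho+o(1).
\]
Also by \eqref{contact}, $(v_h-w)(q_h)\geq c_h-3Lh$. Hence $rc\leq3L/m+\delta\rho$. Letting $m\to\infty$ gives $rc\leq\delta\rho$, and \eqref{goal} follows.

\subsection{Step 4: conclusion}

By the Arzel\`a-Ascoli theorem, $(v_h)$ is relatively compact for uniform convergence. By Steps 2 and 3, any accumulation point is a concave supersolution which lies below all concave supersolutions. It is therefore unique, and Theorem \ref{th:char}(i) is proved. \qed

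\section{Games with a partially informed player}\label{sec:partial}

We now prove Theorem \ref{th:main}. We approximate $G_h$, uniformly for small $h$, by a game in which player 1 observes the state. The new state is his own belief, rounded to a grid. The rounding is a Markov chain approximation in the manner of Kushner and Dupuis (2001). As in the grid bounds of Lovejoy (1991), it preserves means, and so it can only help player 1.

Below, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes constants that depend only on the data of the game.

\subsection{Step 1: the belief of player 1}

The belief $\nu$ of player 1 on the current state is supported in a level set of $z$, which we call a cell. Fix the current cell and the actions $(a,b)$. By \textbf{(A)}, the number $Q(d):=Q(d\mid s,a,b)$ does not depend on the state $s$ in this cell.

The next observation $o$ of player 1 consists of the signal $d$ and the new cell. Let $\nu R_o$ be the restriction to the new cell of the vector $\sum_s\nu(s)R(\cdot,d\mid s,a,b)$, and let $\alpha_o(\nu)$ be the sum of its coordinates. We call $o$ \emph{ordinary} if the cell is unchanged and $Q(d)>0$, and \emph{rare} otherwise. Let $\nu^o$ be the updated belief.
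\begin{itemize}
\item An ordinary $o$ has probability $Q(d)+h\alpha_o(\nu)$, and $\nu^o=\nu+h\beta_o(\nu)+O(h^2)$. Here $\beta_o(\nu):=(\nu R_o-\alpha_o(\nu)\nu)/Q(d)$ is Lipschitz in $\nu$.
\item A rare $o$ has probability $h\alpha_o(\nu)$. One has $\nu R_o\geq0$ and $\nu^o=\nu R_o/\alpha_o(\nu)$. If $\alpha_o(\nu)=0$, we let $\nu^o$ be an arbitrary belief on the new cell.
\end{itemize}
For two beliefs $\nu$ and $\hat\nu$ on the same cell, the laws of $o$ thus differ by at most $\rho h|\nu-\hat\nu|$ in $\ell^1$-norm. For a rare $o$, the triangle inequality gives
\begin{equation}\label{rare}
\alpha_o(\nu)\,|\nu^o-\hat\nu^o|\leq2|\nu R_o-\hat\nu R_o|\leq2\rho|\nu-\hat\nu|.
\end{equation}

\subsection{Step 2: an auxiliary game}

Fix $n\geq1$. Let $X_n$ be the finite set of beliefs supported in one cell whose coordinates are multiples of $1/n$. Given $\hat\nu\in X_n$ and $o$, we round $\hat\nu^o$ to a random point $\hat\nu'\in X_n$, as follows.
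\begin{itemize}
\item If $o$ is rare, $\hat\nu'$ is the empirical distribution of $n$ independent draws from $\hat\nu^o$. Then $\E\|\hat\nu'-\hat\nu^o\|^2\leq1/n$.
\item If $o$ is ordinary, let $e=\hat\nu^o-\hat\nu$, with positive and negative parts $e^+$ and $e^-$. For each pair $(s,s')$, with probability $n\,e^-(s)e^+(s')/|e^+|$ (zero if $e=0$), we move a mass $1/n$ of $\hat\nu$ from $s$ to $s'$. With the remaining probability, $\hat\nu'=\hat\nu$. This is well defined for small $h$, since $|e|\leq Ch$ and since $e(s)<0$ implies $\hat\nu(s)\geq1/n$. Then $\E\|\hat\nu'-\hat\nu^o\|^2\leq Ch/n$.
\end{itemize}
In both cases $\E[\hat\nu']=\hat\nu^o$.

Let $G_h^n$ be the game with state set $X_n$, observed by player 1, and with payoff $\sum_s\hat\nu(s)g(s,a,b)$. In state $\hat\nu$, an observation $o$ is drawn as in Step 1, the signal is its component $d$, and the new state is $\hat\nu'$. The initial state is obtained by drawing a cell according to $p$, conditioning $p$ on this cell, and rounding as in the rare case. Its law does not depend on $h$. We denote by $v_h^n(p)$ the value of this game.

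The probabilities of the moves in the ordinary case are continuous and positively homogeneous functions of $e=h\beta_o(\hat\nu)+O(h^2)$. So the kernel of $G_h^n$ has the form \eqref{kernel}. By Theorem \ref{th:char}(i), for each $n$, $v_h^n$ converges uniformly as $h\to0$.

Since the rounding preserves means, it can be produced in $G_h(p)$ by an additional private signal: if the true state is $s$, player 1 is told $\hat\nu'$ with its rounding probability multiplied by $\hat\nu'(s)/\hat\nu^o(s)$. His belief then becomes $\hat\nu'$. The same applies to the initial rounding. With these signals, $G_h(p)$ is equivalent to $G^n_h$. As player 1 may ignore them,
\begin{equation}\label{lower}
v_h\leq v_h^n.
\end{equation}

\subsection{Step 3: the reverse inequality}

In $G_h(p)$, let player 1 maintain a fictitious belief $\hat\nu_k\in X_n$. He updates it with his true observations, and performs the roundings by private randomization. He plays an optimal strategy of $G_h^n$, with $\hat\nu_k$ as the state. Let $\nu_k$ be his true belief, and fix a strategy of player 2.

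The function $\psi(e):=(1/n+\|e\|^2)^{1/2}$ is $1$-Lipschitz, and its Hessian is at most $\sqrt n\,I$. Set $\psi_k:=\psi(\hat\nu_k-\nu_k)$, and assume $h\leq1/n$. Conditionally on the past, on the actions and on an ordinary observation, the expectation of $\psi_{k+1}$ is at most
\[
\psi_k+Ch\|\hat\nu_k-\nu_k\|+Ch^2+Ch/\sqrt n\leq(1+Ch)\psi_k.
\]
By \eqref{rare}, the rare observations contribute at most
\[
\sum_{o\ \mathrm{rare}}h\alpha_o(\nu_k)\Big(\frac2{\sqrt n}+\|\hat\nu_k^o-\nu_k^o\|\Big)\leq Ch\psi_k
\]
to the conditional expectation of $\psi_{k+1}$. Since $\E[\psi_0]\leq2/\sqrt n$, we get
\begin{equation}\label{track}
\E|\hat\nu_k-\nu_k|\leq Ce^{Ckh}/\sqrt n.
\end{equation}

Compare the law of the sequence $(\hat\nu_j,a_j,b_j,d_j)_j$ with its law in $G_h^n$ under the same strategies. Given the past and the actions, the conditional laws of $(d_j,\hat\nu_{j+1})$ differ by at most $\rho h|\hat\nu_j-\nu_j|$. The expected payoffs at stage $k$ in the two games therefore differ by at most
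\[
\E|\hat\nu_k-\nu_k|+\rho h\sum_{j<k}\E|\hat\nu_j-\nu_j|.
\]
We use \eqref{track} for $kh\leq T$, and the bound $2$ for later stages. Together with \eqref{lower}, this gives, for all $T>0$, all $n$, and all $h$ small enough given $n$,
\[
0\leq v_h^n-v_h\leq C(1+T)e^{CT}/\sqrt n+2e^{-rT}.
\]
The right-hand side can be made arbitrarily small by choosing $T$ and then $n$. Since each $v_h^n$ converges uniformly as $h\to0$, so does $v_h$. This proves Theorem \ref{th:main}. \qed

\section{A game with no limit value}\label{sec:counter}

\subsection{Model}

Let $S=B=\{0,1\}$, $A=\{\mbox{test},\mbox{wait}\}$, $r=1$ and $\lambda_h=h$. The initial state is $0$. At the end of each stage, state $0$ jumps with probability $h$ to state $1$, which is absorbing. The map $z$ is constant, and actions are public.

A test yields the payoff $0$ and a public outcome. In state $1$ the outcome is $+$. In state $0$ it is $+$ or $-$ with equal probabilities. Waiting yields no outcome, and the payoff is $-39$ if $b=s$ and $41$ otherwise.

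The two players share the same belief, which we write $p=(p_0,p_1)$. If player 1 waits, his expected payoff is at least
\[
\omega(p):=1-40|p_1-p_0|,
\]
with equality when player 2 names the more likely state. He would thus like to test until the belief is close to $(\frac12,\frac12)$. But tests place the odds $p_1/p_0$ near the grid $\{2^kh\}$, and we will see that moving them off this grid by waiting costs more than it brings.

\subsection{Proof of Theorem \ref{th:counter}}

\subsubsection{Step 1: the grid}

The unnormalized beliefs after waiting, after the outcome $+$ and after the outcome $-$ are
\[
p^w=\big((1-h)p_0,\ p_1+hp_0\big),\quad
p^+=\big(\tfrac{1-h}2p_0,\ p_1+\tfrac h2p_0\big),\quad
p^-=\big(\tfrac{1-h}2p_0,\ \tfrac h2p_0\big).
\]
The mass of each vector is the probability of the corresponding event. Note that $p_0>0$ along every play. Set
\[
\ep:=\frac h{1+h},\qquad\theta:=\frac2{1-h},\qquad y(p):=p_1+\ep p_0,\qquad\ell(p):=\log_\theta\frac{y(p)}{\ep p_0}.
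\]
From $h+\ep(1-h)=2\ep$ we get $y(p^+)=y(p)$, $y(p^-)=\ep p_0$ and $y(p^w)=y(p)+\ep p_0$. Consequently,
\begin{equation}\label{grid}
\ell(\delta_0)=0,\qquad\ell(p^+)=\ell(p)+1,\qquad\ell(p^-)=1.
\end{equation}
With $N(h):=\log_\theta(1/\ep)$, one also has
\begin{equation}\label{phase}
\ell(p)=N(h)+\log_\theta\big(p_1/p_0+\ep\big).
\end{equation}
The sequence $N(1/n)$ tends to infinity, and its increments tend to $0$. It therefore has a subsequence that tends to $\frac34$ modulo $1$, and another that tends to $0$ modulo $1$.

\subsubsection{Step 2: the case where $N(h)\to\frac34$ modulo $1$}

We show that $v_h(\delta_0)=0$ for small $h$. Define the nonnegative, positively homogeneous function
\[
\Phi(p):=y(p)\,\mathrm{dist}(\ell(p),\dZ).
\]
By \eqref{grid}, $\Phi(\delta_0)=0$ and $\Phi(p^+)+\Phi(p^-)=\Phi(p)$. We claim that, for small $h$ and every belief $p$ with $p_0>0$,
\begin{equation}\label{wait}
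h\,\omega(p)+\Phi(p^w)\leq\Phi(p).
\end{equation}
Write $y=y(p)$ and
\[
\chi:=\ell(p^w)-\ell(p)=\frac{\ln(1+\ep p_0/y)-\ln(1-h)}{\ln\theta}>0.
\]
Since the distance to $\dZ$ is at most $\frac12$,
\begin{equation}\label{incr}
\Phi(p^w)-\Phi(p)\leq\frac{hp_0}2+y\big(\mathrm{dist}(\ell(p)+\chi,\dZ)-\mathrm{dist}(\ell(p),\dZ)\big).
\end{equation}
For small $h$,
\[
y\chi\leq\frac{h(p_0+y)}{(1-h)\ln2}\leq\frac{h(1+h)}{(1-h)\ln 2}\leq\frac32h.
\]
So the right-hand side of \eqref{incr} is at most $2h$. If $|p_1-p_0|\geq\frac3{40}$, then $\omega(p)\leq-2$, and \eqref{wait} holds.

Otherwise, $p_0<\frac{43}{80}$ and $|\log_2(p_1/p_0)|<\log_2\frac{43}{37}<0.22$. Uniformly over such beliefs, $\chi=O(h)$ and $y\chi=h/\ln2+O(h^2)$. By \eqref{phase}, for small $h$, the numbers $\ell(p)$ and $\ell(p)+\chi$ lie in the same interval $(j+\frac12,j+1)$, with $j\in\dZ$. On this interval the distance to $\dZ$ has slope $-1$. Hence \eqref{incr} gives
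\[
\Phi(p^w)-\Phi(p)\leq h\Big(\frac{43}{160}-\frac1{\ln2}\Big)+O(h^2)\leq-h.
\]
Since $\omega\leq1$, \eqref{wait} holds again.

Let player 2 always name the more likely state, and let $p^{(k)}$ be the belief at stage $k$. Whatever player 1 does, the two properties of $\Phi$ imply
\[
h\,\E[g(s_k,a_k,b_k)]+(1-h)\,\E[\Phi(p^{(k+1)})]\leq\E[\Phi(p^{(k)})].
\]
Multiplying by $(1-h)^k$ and summing, we get $v_h(\delta_0)\leq\Phi(\delta_0)=0$. Player 1 secures $0$ by always testing. Hence $v_h(\delta_0)=0$.

\subsubsection{Step 3: the case where $N(h)\to0$ modulo $1$}

Let $N$ be the integer closest to $N(h)$. Player 1 tests until $\ell=N$, then waits for $\lfloor1/(40h)\rfloor$ stages, and then tests forever.

Let $J$ be the first stage at which the state is $1$. From then on every outcome is $+$. By \eqref{grid}, the waiting phase thus starts no later than stage $J+N$. Since $Nh\to0$,
\[
\E\big[(1-h)^{J+N}\big]=\frac{(1-h)^{N+1}}{2-h}\to\frac12.
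\]
By \eqref{phase}, the belief at the start of this phase is deterministic and tends to $(\frac12,\frac12)$. Each stage of waiting raises $p_1-p_0$ by $2hp_0\leq(1+o(1))h$. After $j$ such stages, the expected payoff is therefore at least $1-40jh-o(1)$. Along the sequence considered,
\[
\liminf v_h(\delta_0)\geq\frac12\int_0^{1/40}e^{-t}(1-40t)\,dt\geq\frac{e^{-1/40}}{160}>\frac1{200}.
\]
Since $v_h(\delta_0)\geq0$ for all $h$, Steps 2 and 3 prove Theorem \ref{th:counter}. \qed

\begin{thebibliography}{99}

\bibitem{AM} Aumann, R.J. and Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem{CRRV} Cardaliaguet, P., Rainer, C., Rosenberg, D. and Vieille, N. (2016). Markov games with frequent actions and incomplete information: the limit case. \emph{Math. Oper. Res.} 41, 49--71. arXiv:1307.3365.

\bibitem{F} Forges, F. (1982). Infinitely repeated games of incomplete information: symmetric case with random signals. \emph{Internat. J. Game Theory} 11, 203--213.

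\bibitem{G16} Gensbittel, F. (2016). Continuous-time limit of dynamic games with incomplete information and a more informed player. \emph{Internat. J. Game Theory} 45, 321--352.

\bibitem{G19} Gensbittel, F. (2019). Continuous-time Markov games with asymmetric information. \emph{Dyn. Games Appl.} 9, 671--699.

\bibitem{KD} Kushner, H.J. and Dupuis, P. (2001). \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd edition. Springer.

\bibitem{L} Lovejoy, W.S. (1991). Computationally feasible bounds for partially observed Markov decision processes. \emph{Oper. Res.} 39, 162--175.

\bibitem{MSZ} Mertens, J.-F., Sorin, S. and Zamir, S. (2015). \emph{Repeated Games}. Cambridge University Press.

\bibitem{N08} Neyman, A. (2008). Existence of optimal strategies in Markov games with incomplete information. \emph{Internat. J. Game Theory} 37, 581--596.

\bibitem{N13} Neyman, A. (2013). Stochastic games with short-stage duration. \emph{Dyn. Games Appl.} 3, 236--278.

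\bibitem{No24} Novikov, I. (2024). Asymptotic value in zero-sum stochastic games with vanishing stage duration and public signals. arXiv:2403.07467.

\bibitem{No25} Novikov, I. (2025). Zero-sum state-blind stochastic games with vanishing stage duration. \emph{Dyn. Games Appl.} 15, 1094--1115.

\bibitem{R12} Renault, J. (2012). The value of repeated games with an informed controller. \emph{Math. Oper. Res.} 37, 154--179.

\bibitem{RS} Rosenberg, D. and Sorin, S. (2001). An operator approach to zero-sum repeated games. \emph{Israel J. Math.} 121, 221--246.

\bibitem{Sh} Shiryaev, A.N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 22--46.

\bibitem{S18} Sorin, S. (2018). Limit value of dynamic zero-sum games with vanishing stage duration. \emph{Math. Oper. Res.} 43, 51--63.

\bibitem{SV} Sorin, S. and Vigeral, G. (2013). Existence of the limit value of two person zero-sum discounted repeated games via comparison theorems. \emph{J. Optim. Theory Appl.} 157, 564--576.

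\bibitem{Z} Ziliotto, B. (2016). Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. \emph{Ann. Probab.} 44, 1107--1133.

\end{thebibliography}

\end{document}
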